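# On semismooth\* path-following through kinks and folds without regularity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the tracing of the solution set of $H(z)=y$, where $H$ is a nonsmooth mapping from $\mathbb R^{n+1}$ to $\mathbb R^n$. The setting covers parametric generalized equations with a Lipschitz continuous resolvent. We assume no uniform semismoothness\*, no metric (sub)regularity, and no monotonicity. The method makes one Newton step per grid point and never locates a kink.

Two results are proved. First, if $H$ is delta-convex, or locally Lipschitz and definable, then for almost every $y$ the solution set is a curve, and the undamped method follows it through all kinks and folds with error $\mathcal O(h)$. This gives a semismooth\* Newton method for nonmonotone problems which converges globally with probability one. Second, after a random affine perturbation of relative size $\sigma$, a damped version traces every delta-convex equation in $(1+\Lambda)^{\mathcal O(1)}(n/\sigma)^{\mathcal O(\log n)}$ steps with any fixed confidence, where $\Lambda$ is the mean length of the solution set. The bound contains neither a condition number nor the number of smooth pieces.

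**Keywords.** Path-following method, semismoothness\*, probability-one homotopy, delta-convex mapping, Morse–Sard theorem, smoothed complexity

## 1 Introduction

In 2024, T. Roubal and J. Valdman [22] applied the semismooth\* Newton method of H. Gfrerer and J. Outrata [14] to the inclusion $0\in F(t,x(t))$, $t\in[0,T]$. For a locally Lipschitz equation $H(x,t)=y$, with limits of Jacobians as Newton matrices, their one-step method on the grid $t_k:=kh$ takes the form

$$x_{k+1}=x_k-B_k^{-1}\big(H(x_k,t_{k+1})-y\big),\qquad (B_k\mid b_k)\in\partial_BH(x_k,t_{k+1}).\tag{1}$$

They obtained a grid error $\mathcal O(h)$ assuming a Lipschitz continuous solution path, uniformly regular Newton matrices, and uniform semismoothness\* along the path. The first assumption excludes folds. The last one fails already for $x+\max\{x,0\}=t$ near $t=0$. Under point-wise semismoothness\* they need an auxiliary globally convergent method, and their grid is not shown to reach $T$. The difficulty is real.

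**Example 1.1.** Let $v:=x-2t$ and $H(x,t):=v+5\max\{-t,\min\{v,t\}\}$ for $t\ge0$. This function is piecewise linear and strongly monotone in $x$, and its zero is $x(t)=2t$. A Newton step from a point with $|v|>t$ gives $v=\pm5t$. By induction, (1) with $y=0$ and $x_0=0$ gives $|x_k-x(t_k)|=5t_k$ for each $k$ and each $h$.

We show that such failures are exceptional, and that all three assumptions can be dropped. Put $z:=(x,t)$. For an $n\times(n+1)$ matrix $A$ of rank $n$, let $A^+:=A^T(AA^T)^{-1}$, and let $\xi(A)$ be the unit vector satisfying $A\xi=0$ and $\det\binom{A}{\xi^T}>0$.

**Algorithm 1.1.**

1. Choose $z_0$ with $H(z_0)=y$, a step $h>0$, and $\tau\in(0,1]$; set $k:=0$.
2. Select any $A_k\in\partial_BH(z_k)$.
3. **Newton step:** compute $z_{k+1}:=z_k-\tau A_k^+(H(z_k)-y)+h\,\xi(A_k)$.
4. Increase $k$ by one and return to 2.

For $\tau=1$ this is one semismooth\* Newton step for the system $H(z)=y$, $\langle\xi(A_k),z-z_k\rangle=h$. For smooth $H$ it is a classical Euler–Newton scheme [3].

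Theorem 5.1 says that, for almost every $y$, the algorithm with $\tau=1$ follows each arc of $H^{-1}(y)$. Theorem 6.1, our main result, gives an explicit step size. After a random affine perturbation of relative size $\sigma$, with probability at least $1-\delta$,

$$\Big(\frac{1+\Lambda}{\delta}\Big)^{\mathcal O(1)}\Big(\frac{2n}{\sigma}\Big)^{\mathcal O(\log 2n)}\tag{2}$$

steps suffice, where $\Lambda$ is the mean length of the solution set. The mapping may have infinitely many kinks and singular Jacobians.

S.-N. Chow, J. Mallet-Paret, and J. Yorke [9] introduced probability-one homotopies for $C^2$ mappings. Piecewise linear and piecewise smooth versions appear in [13, 2, 24, 15]; there the passage between pieces is treated as a separate event. S. Billups and L. Watson [7] smooth the equation instead. The method of A. Dontchev, M. Krastanov, R. Rockafellar, and V. Veliov [11] passes kinks, but it needs strong regularity and solves variational inequalities at each step. The recent semilocal theory in [21] assumes bounded Newton matrices and a decrease condition.

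Bounding the cost of a random homotopy by an integral over the solution set goes back to M. Shub and S. Smale [25]. A smoothed analysis for smooth fixed-point problems was given by I. Attias, Y. Dagan, C. Daskalakis, R. Yao, and M. Zampetakis [5]. In nonsmooth minimization, S. Kong and A. Lewis [18] use delta-convexity as a complexity parameter. We know of no earlier bound like (2) for nonsmooth equations.

Section 2 fixes the notation. Section 3 proves a Morse–Sard theorem: a generic solution curve meets kinks one at a time and transversally.

Section 4 makes this statement quantitative. It replaces both uniform semismoothness\* and uniform subregularity.

Sections 5 and 6 analyse the undamped and the damped method, respectively. Section 7 treats generalized equations and global convergence.

## 2 Preliminaries

Throughout, $m:=n+1$, norms are Euclidean, and $\mathbb B(z,r)$ is the open ball. We write $|E|$ for the Lebesgue measure and $\mathcal H^k$ for the Hausdorff measure.

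Let $\Omega\subset\mathbb R^m$ be open and let $H:\Omega\to\mathbb R^n$ be locally Lipschitz. The set $\partial_BH(z)$ consists of all limits of Jacobians $\nabla H(z_i)$ with $z_i\to z$. We often use the mean value theorem [10, Proposition 2.6.5]: $H(z')-H(z)=\bar A(z'-z)$ for some $\bar A\in\operatorname{conv}\partial_BH([z,z'])$.

For a linear mapping $A$ into $\mathbb R^n$, let $\operatorname{sur}A$ be its $n$-th singular value, and let $J(A):=\sqrt{\det AA^T}$. Consider $A\in\mathbb R^{n\times m}$, a unit vector $\nu$, and $V:=\nu^\perp$ such that the restriction $A|_V$ is invertible. Then

$$\det\binom{A}{\nu^T}=\langle\nu,\xi(A)\rangle J(A),\qquad A^+y=v-\langle\xi(A),v\rangle\xi(A)\quad\text{for } v:=(A|_V)^{-1}y.\tag{3}$$

The determinant in (3) depends on $A$ only through $A|_V$.

**Definition 2.1** ([26]). A mapping $H$ on an open convex set is *delta-convex* (d.c.) with a *control function* $u$ if $u+\langle e,H\rangle$ is convex whenever $\|e\|\le1$.

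This is equivalent to each component being a difference of convex functions. All $C^{1,1}$ mappings and all piecewise affine mappings are locally d.c. We need three known facts.

- **(D1)** Compositions of locally d.c. mappings are locally d.c. [26].
- **(D2)** The inverse of a bi-Lipschitz locally d.c. mapping between open subsets of $\mathbb R^m$ is locally d.c. [26].
- **(D3)** If $\varphi$ is a locally d.c. function on an open subset of $\mathbb R^2$, then $\varphi(\{\nabla\varphi=0\})$ is a null set [19].

We call $H$ *admissible* if it is locally d.c., or if it is locally Lipschitz and definable in an o-minimal structure [12], for example semialgebraic.

**Lemma 2.1.** Consider a mapping $H$ with a control function $u$. For each $A\in\partial_BH(z)$ there is $p\in\partial u(z)$ such that for each $z'$ and each $p'\in\partial u(z')$ we have

$$\|H(z')-H(z)-A(z'-z)\|\le u(z')-u(z)-\langle p,z'-z\rangle\le\langle p'-p,z'-z\rangle.$$

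**Proof.** If $A=\nabla H(z)$, then $p+A^Te\in\partial(u+\langle e,H\rangle)(z)$ for each $p\in\partial u(z)$ and each unit vector $e$. This gives the first inequality, and general $A$ follows by passing to the limit. The second inequality is the convexity of $u$. ∎

## 3 Simple points

In this section, we describe the nonsmoothness which a generic solution curve can meet.

**Definition 3.1.** A point $z$ is *simple* for $H$ if there are a unit vector $\nu$ and matrices $A_-,A_+$ such that:

1. all $A\in\partial_BH(z)$ coincide on $\nu^\perp$;
2. if $z_i\to z$, $(z_i-z)/\|z_i-z\|\to d$ with $\pm\langle\nu,d\rangle>0$, and $A_i\in\partial_BH(z_i)$, then $A_i\to A_\pm$;
3. $\det\binom{A}{\nu^T}>0$ for $A\in\partial_BH(z)$.

Conditions 1 and 2 give $A_\pm\in\partial_BH(z)$ and $H'(z;d)=A_\pm d$ for $\pm\langle\nu,d\rangle\ge0$. Up to the sign of $\nu$, condition 3 says that the common restriction to $\nu^\perp$ is invertible. If $\partial_BH(z)$ is a single matrix $A$ of rank $n$, then $z$ is simple with $\nu=\xi(A)$.

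**Lemma 3.1.** Suppose that each point of $\Gamma:=H^{-1}(y)$ is simple. Then $\Gamma$ is a one-dimensional Lipschitz manifold. It has an orientation for which the incoming and outgoing unit tangents at each point are $\xi(A_-)$ and $\xi(A_+)$.

**Proof.** Fix any $z\in\Gamma$. All matrices in the Clarke Jacobian of $(H,\langle\nu,\cdot\rangle)$ at $z$ have the same positive determinant. By the inverse function theorem [10, Theorem 7.1.1], $\Gamma$ is near $z$ a Lipschitz curve parametrized by $\langle\nu,\cdot\rangle$. The formula for $H'(z;\cdot)$ and (3) show that its one-sided tangents are $\xi(A_\pm)$. We have $\langle\nu,\xi(A)\rangle>0$ for each $A\in\partial_BH(z')$ with $z'$ near $z$, so the local orientations agree. ∎

By an *arc* we mean an injective, positively oriented, unit-speed curve $c:[0,S]\to\Gamma$. Where needed, we continue it along $\Gamma$ beyond its endpoints.

**Theorem 3.1.** Consider an admissible mapping $H:\Omega\to\mathbb R^n$. Then for almost every $y\in\mathbb R^n$ each point of $H^{-1}(y)$ is simple.

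**Proof.** Suppose first that $H$ is locally d.c. We may work on a ball on whose neighborhood $H$ has a control function $u$. Let $\Sigma_j:=\{z:\dim\partial u(z)\ge j\}$. The set $\Sigma_2$ is countably $\mathcal H^{n-1}$-rectifiable [1], so $H(\Sigma_2)$ is null.

Fix any $z\notin\Sigma_2$, and find a unit vector $\nu$ such that $\partial u(z)$ lies on a line parallel to $\nu$. Since
$$\partial(u+H_i)(z)+\partial(u-H_i)(z)=2\partial u(z),$$
the set $\partial(u+H_i)(z)$ also lies on such a line. The $i$-th row of each $A\in\partial_BH(z')$ belongs to $\partial(u+H_i)(z')-\partial u(z')$. Hence condition 1 holds. Limits of subgradients along a direction $d$ lie in the face of the subdifferential exposed by $d$ [20, Theorem 24.6], which gives condition 2. It remains to treat the points where condition 3 fails for each possible $\nu$.

*Points of $\Sigma_1\setminus\Sigma_2$.* These are jump points, with normal $\nu$, of the mapping $\nabla u$, which has locally bounded variation. By [4, Theorem 3.78], up to an $\mathcal H^n$-null set they lie on countably many $C^1$ hypersurfaces whose tangent space at the point is $\nu^\perp$. Where condition 3 fails, the tangential Jacobian of $H$ vanishes. By the area formula, the image of these points is null.

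At points outside $\Sigma_1$ the mapping $H$ is strictly differentiable, so only $\operatorname{rank}\nabla H(z)<n$ has to be considered.

*Points of rank $n-1$.* After renumbering the coordinates, $\Phi:=(H_1,\dots,H_{n-1},z_n,z_{n+1})$ is bi-Lipschitz near such a point. By (D1) and (D2), $H\circ\Phi^{-1}(w,v)=(w,\varphi(w,v))$ with $v\in\mathbb R^2$ and $\varphi$ locally d.c. Nearby points of rank $n-1$ correspond to points with $\nabla_v\varphi=0$. By (D3) and Fubini's theorem, their image is null.

*Points of rank at most $n-2$.* For such $z$ let
$$b:=u-u(z)-\langle\nabla u(z),\cdot-z\rangle\quad\text{and}\quad\omega(z,r):=r^{-1}\sup_{\mathbb B(z,r)}b.$$
Then $\omega(z,r)\to0$ as $r\downarrow0$, and Lemma 2.1 gives $|H(\mathbb B(z,r))|\le Cr^n\omega(z,r)^2$. The function $b$ is convex, nonnegative, and zero at $z$. Therefore

$$r\,\omega(z,r)\le\frac C{r^m}\int_{\mathbb B(z,2r)}b\le\frac C{r^m}\int_{\mathbb B(z,2r)}\langle\nabla b(z'),z'-z\rangle\,dz'\le\frac{2C}{r^{m-2}}\,\Delta u(\mathbb B(z,2r)).$$

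In the last step we tested the nonnegative measure $\Delta u$ with $\frac12(4r^2-\|\cdot-z\|^2)_+$. Thus $|H(\mathbb B(z,r))|\le C'\omega(z,r)\Delta u(\mathbb B(z,2r))$.

Fix any $\varepsilon>0$. Let $E_i$ be the set of these points with $\omega(z,r)\le\varepsilon$ for each $r\le1/i$. Summing over a maximal $r$-separated subset of $E_i$ shows that the outer measure of $H(E_i)$ is at most $C''\varepsilon$. Let $i\to\infty$ and then $\varepsilon\downarrow0$.

Suppose now that $H$ is definable. Stratify $\Omega$ so that $H$ is $C^2$ on each stratum [12]. By Sard's theorem, almost every $y$ is a regular value of each restriction. This settles the open strata and those of dimension less than $n$.

The frontier of the graph of $\nabla H$ over the open strata has dimension at most $n$. So, outside a closed set of dimension less than $n$, which has null image, each point $z$ of an $n$-dimensional stratum has two properties: the cluster set of $\nabla H$ at $z$ is finite, and both local sides of the stratum lie in open strata. The cluster set from one side is connected, hence it is a single matrix $A_\pm$. Then $\partial_BH(z)=\{A_-,A_+\}$, and both matrices restrict to the derivative of $H$ along the stratum. This derivative is invertible when $H(z)$ is a regular value. ∎

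For $C^{1,1}$ mappings the theorem is due to S. Bates [6], and the definable case is close to [17]. Semismoothness\* alone is not enough, because the conclusion fails for H. Whitney's $C^1$ function [27].

## 4 Uniform simplicity under random perturbation

In this section, let $\Omega:=(-1,2)^m$ and $D_0:=[0,1]^m$. Suppose that $H:\Omega\to\mathbb R^n$ has a control function $u$, and that both $H$ and $u$ are Lipschitz continuous with constant $1$. The value $1$ is only a normalization, since Algorithm 1.1 is invariant under scaling of the equation.

Fix $\sigma\in(0,1]$. Let $y\in\mathbb R^n$ have the density $\gamma$ proportional to $e^{-\|y\|/\sigma}$. Independently, let $Y\in\mathbb R^{n\times m}$ have independent entries, uniform on $[-\sigma/m^2,\sigma/m^2]$. Define

$$\tilde H(z):=H(z)-y-Yz,\qquad\Gamma:=\tilde H^{-1}(0),\qquad\Lambda:=\mathbb E\,\mathcal H^1(\Gamma\cap D_0),\qquad q:=\lceil100m/\sigma\rceil.$$

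The mapping $\tilde H$ has the Lipschitz constant $2$ and the same control function $u$.

**Definition 4.1.** A subspace $V$ is *$\theta$-flat* on a set $U$ if $|\langle p-p',v\rangle|\le\theta\|v\|$ for each $p,p'\in\partial u(U)$ and each $v\in V$. Let $d_\theta(z,r)$ be the least codimension of a subspace which is $\theta$-flat on $\mathbb B(z,r)$.

Thus $d_\theta(z,r)$ counts the independent kinks visible at the scale $r$, in the spirit of quantitative stratification [8]. It does not decrease when the ball is enlarged, and it is lower semicontinuous in $z$. Below, $\theta\in(0,1]$, $r\le1/(2m)$, and cubes are parallel to the axes.

**Lemma 4.1.** Suppose that $V$ is $\theta$-flat on $\mathbb B(z,r)$. Then $\|(A-A')|_V\|\le3\theta$ for each $A,A'\in\partial_BH(\mathbb B(z,\theta r/8))$. If $V=\mathbb R^m$, then $\|A-A'\|\le4\theta$ for each $A,A'\in\partial_BH(\mathbb B(z,r))$.

**Proof.** Fix any unit $v\in V$, any $w\in\mathbb B(z,\theta r/8)$, and any $A\in\partial_BH(w)$. By Lemma 2.1, $\|H(w+\frac r2v)-H(w)-\frac r2Av\|\le\theta r/2$. Subtracting the same estimate for $w'$ and $A'$, we get
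$$\tfrac r2\|(A-A')v\|\le\theta r+2\|w-w'\|\le\tfrac32\theta r.$$
If $V=\mathbb R^m$, both linearizations differ from $H$ by at most $2\theta r$ on $\mathbb B(z,r)$, which gives the second claim. ∎

The next lemma is a finite-scale version of the estimates for singular sets in [1]. It matters that the constant is the $j$-th power, and not the $m$-th power, of a polynomial in $m$.

**Lemma 4.2.** For each cube $D\subset D_0$ with side $\ell$ and each $j\ge1$ we have

$$\frac{|\{z\in D:d_\theta(z,r)\ge j\}|}{|D|}\le\Big(\frac{80m^5r}{\theta^2\ell}\Big)^j.$$

For $j=1$ the right-hand side can be replaced by $16m^2r/(\theta\ell)$.

**Proof.** Let $K_z$ be the closed convex hull of $\partial u(\mathbb B(z,r))$. By John's theorem, $c+E\subset K_z\subset c+mE$ for a point $c$ and a possibly degenerate ellipsoid $E$ centered at zero. Suppose that $d_\theta(z,r)\ge j$. Then the $j$-th semi-axis of $E$ exceeds $\theta/(2m)$, since otherwise the orthogonal complement of the first $j-1$ axes would be $\theta$-flat.

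Let the orthonormal columns of $O\in\mathbb R^{m\times j}$ span the first $j$ axes. Choose a set $I$ of $j$ rows maximizing $|\det O_I|$. By Cramer's rule, the entries of $OO_I^{-1}$ lie in $[-1,1]$, so $\|O_I^{-1}\|\le m$. Hence the projection of $K_z$ onto the coordinates $I$ contains a ball with a radius greater than $a:=\theta/(2m^2)$. Denote its center by $c_z$, and let $Z_I$ be the open set of points for which such a ball exists.

Fix any $z,z'\in Z_I$ which differ only in the coordinates $I$. Monotonicity of $\partial u$ gives $\langle p-p',z-z'\rangle\ge-4r$ for each $p\in K_z$ and $p'\in K_{z'}$. Minimizing over the two balls, we get

$$(\|c_z-c_{z'}\|-2a)\|z-z'\|\ge-4r.$$

So $\|c_z-c_{z'}\|\le a$ implies $\|z-z'\|\le4r/a$. The unit ball of $\mathbb R^j$ is covered by $(5/a)^j$ sets of diameter $a$. Therefore each slice of $Z_I$ in the directions $I$ has $j$-dimensional measure at most $(20r/a^2)^j$. Apply Fubini's theorem and sum over at most $m^j$ sets $I$.

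Now let $d_\theta(z,r)\ge1$ and $p\in\partial u(z)$. Some subgradient at a point of $\mathbb B(z,r)$ differs from $p$ by more than $\theta/2$. So the nonnegative convex function $u-u(z)-\langle p,\cdot-z\rangle$ exceeds $r\theta/2$ somewhere in $\mathbb B(z,2r)$. This ball lies in the convex hull of the points $z\pm\rho e_i$, where $\rho:=2\sqrt m\,r$. Hence, for some $i$,
$$u(z+\rho e_i)+u(z-\rho e_i)-2u(z)\ge r\theta/2.$$
The left-hand side is nonnegative, and its integral over each segment parallel to $e_i$ is at most $2\rho^2$. Markov's inequality finishes the proof. ∎

The random matrix $Y$ takes the place of a regularity assumption. Let $W(A):=\mathbb E\,J(A-Y)$ and $\kappa:=4m^4/\sigma$. We condition on all rows but one, as in [23].

**Lemma 4.3.** Consider $A,E\in\mathbb R^{n\times m}$, a hyperplane $V\subset\mathbb R^m$, and $\varepsilon>0$. Let $X:=A-Y$. Then:

1. $W(A+E)\le W(A)\prod_i(1+\kappa s_i)$, where $s_i$ are the singular values of $E$;
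2. $\mathbb E[J(X);\ \operatorname{sur}X\le\varepsilon]\le(\kappa\varepsilon)^3W(A)$;
3. $\mathbb E[J(X);\ \operatorname{sur}(X|_V)\le\varepsilon]\le\kappa^2\varepsilon W(A)$, provided that $\|A\|\le1$.

**Proof.** Let $b:=\sigma/m^2$. For $j=1,2$, the projection of a row of $X$ onto a fixed $j$-dimensional subspace has norm at most $\varepsilon$ with probability at most $(\sqrt m\,\varepsilon/b)^j$. To see this, condition on all but $j$ coordinates, chosen to give the largest minor of an orthonormal basis of the subspace.

Write $J(X)=J_i\delta_i$, where $\delta_i$ is the distance of the $i$-th row from the span of the others, and $J_i$ depends only on the other rows. Given these rows, $\delta_i$ is the norm of a two-dimensional projection. So its conditional mean is at least $b/(4\sqrt m)$, and

$$\mathbb E\,J_i\le(4\sqrt m/b)\,W(A).\tag{4}$$

Moreover, $(\operatorname{sur}X)^{-2}\le\|X^+\|_F^2=\sum_i\delta_i^{-2}$. Hence $\mathbb E[J(X)/\operatorname{sur}X]\le\sum_i\mathbb E\,J_i\le\kappa W(A)$.

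If $E$ has rank one, then $J(X+E)\le J(X)(1+\|E\|/\operatorname{sur}X)$, because after a rotation of $\mathbb R^n$ only one row changes. The singular value decomposition now gives 1.

If $\operatorname{sur}X\le\varepsilon$, then $\delta_i\le\sqrt n\,\varepsilon$ for some $i$. So the expectation in 2 is at most $\sum_i\sqrt n\,\varepsilon\,(m\varepsilon/b)^2\,\mathbb E\,J_i$.

For $X|_V$ the corresponding distances are one-dimensional projections, and $J(X)\le2J_i$. So the expectation in 3 is at most $\sum_i2(m\varepsilon/b)\,\mathbb E\,J_i$. Both claims follow from (4). ∎

By the coarea formula, for each Borel function $\phi\ge0$ we have

$$\mathbb E\int_{\Gamma\cap D_0}\phi(z,Y)\,d\mathcal H^1=\int_{D_0}\mathbb E\big[\phi(z,Y)\,J(\nabla H(z)-Y)\,\gamma(H(z)-Yz)\big]\,dz.\tag{5}$$

Since $\|Yz\|\le\sigma$ on $D_0$, the last factor is within a factor $e$ of $\gamma(H(z))$. Let $\mu$ be the measure on $D_0$ with the density $\gamma(H(z))W(\nabla H(z))$. Then $\mu(D_0)\le e\Lambda$.

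This density may vary by a factor exponential in $n$, so Lemma 4.2 cannot be transferred to $\mu$ directly. However, near $k$ kinks it varies only by a factor exponential in $k$. This allows us to halve $k$ at a polynomial cost.

**Proposition 4.1.** Let $Q:=q^{270\log_2m}$. Then

$$\mu\{d_\theta(\cdot,r)\ge1\}\le Q\,\frac r\theta\,\mu(D_0)\quad\text{and}\quad\mu\{d_\theta(\cdot,r)\ge2\}\le Q\,\frac{r^2}{\theta^4}\,\mu(D_0).$$

**Proof.** Let $\theta_0:=q^{-5}$ and $\lambda:=q^{-59}$. For a cube $D\subset D_0$ with center $c$ and side $\ell(D)\le\lambda$, let $k(D):=d_{\theta_0}(c,q^6\ell(D))$.

By Lemma 4.1, the difference of two Jacobians on $D$ has at most $k(D)$ singular values above $3\theta_0$, and none above $2$. By Lemma 4.3, $W(\nabla H)$ varies on $D$ at most by the factor
$$(1+2\kappa)^{k(D)}(1+3\kappa\theta_0)^n\le2q^{4k(D)}.$$
The function $\gamma(H)$ varies at most by the factor $2$. Hence

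$$\frac{\mu(Z)}{\mu(D)}\le q^{4k(D)+1}\frac{|Z|}{|D|}\quad\text{for each Borel set }Z\subset D.\tag{6}$$

Divide $D_0$ into cubes with side $\lambda$. Whenever a cube $D$ has $k(D)\ge6$, divide it into children with side $\lambda\ell(D)$. Stop after finitely many generations, and call the undivided cubes leaves.

Fix any divided cube $D$, and let $k:=k(D)$ and $j:=\lfloor k/2\rfloor+1\ge4$. Each child $D'$ satisfies $k(D')\le k$. If $k(D')\ge j$, then $d_{\theta_0}(z,2q^6\lambda\ell(D))\ge j$ for each $z\in D'$. By Lemma 4.2, these children occupy a volume fraction at most $(q^{21}\lambda)^j$. By (6) and $4k+1\le8j$, their fraction of $\mu(D)$ is at most

$$(q^{29}\lambda)^j\le q^{-120}\le\lambda^2/2.\tag{7}$$

Let $a(k):=(2\lambda^{-2})^{\log_2\max\{k,1\}}$. We claim that each cube $D$ of the construction satisfies

$$\sum_{\text{leaves }D'\subset D}\frac{\mu(D')}{\ell(D')^2}\le a(k(D))\frac{\mu(D)}{\ell(D)^2}.$$

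This is clear for leaves. Suppose that it holds for the children of $D$, and measure their contributions in units of $\mu(D)/\ell(D)^2$. Those with $k(D')\le k/2$ contribute at most $\lambda^{-2}a(k/2)=a(k)/2$. By (7), the others contribute at most $a(k)/2$ as well. The claim follows by induction.

Consequently, the sum over all leaves is at most $\lambda^{-2}a(m)\mu(D_0)$, independently of the number of generations. In particular, the total measure of the leaves with $k(D')\ge6$ tends to zero as this number grows.

On each other leaf $D'$, (6) and Lemma 4.2 bound the measures of the two sets in the statement by $q^{31}\mu(D')\ell(D')^{-2}$ times $r/\theta$ and $r^2/\theta^4$, respectively. Sum over the leaves and note that $q^{31}\lambda^{-2}a(m)\le Q$. ∎

We can now show that the whole random curve is simple at a common scale.

**Theorem 4.1.** Consider $\delta\in(0,1)$ and an integer

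$$N\ge q^{300\log_2m}(1+\Lambda)/\delta.\tag{8}$$

Then, with probability at least $1-\delta$, each point of $\Gamma$ is simple and the following holds. Let $z$ lie on an arc in $D_0$ with diameter at least $1/N$, let $U:=\mathbb B(z,N^{-62})$, and let $A_0\in\partial_B\tilde H(z)$. Then one of two cases occurs:

**(a)** $\mathbb R^m$ is $N^{-4}$-flat on $U$, $\operatorname{sur}A_0\ge2N^{-2}$, and $\|A-A_0\|\le4N^{-4}$ for each $A\in\partial_B\tilde H(U)$;

**(b)** some hyperplane $V$ is $N^{-12}$-flat on $U$, $\operatorname{sur}(A_0|_V)\ge2N^{-5}$, and $\|(A-A_0)|_V\|\le3N^{-12}$ for each $A\in\partial_B\tilde H(U)$.

**Proof.** Let
$$\theta:=N^{-4},\quad\varepsilon:=N^{-5},\quad\vartheta:=N^{-12},\quad r:=N^{-49},\quad r_0:=N^{-62}.$$
Almost surely each point of $\Gamma$ is simple, by Theorem 3.1 applied for each $Y$. By (5), almost surely $\nabla\tilde H$ exists $\mathcal H^1$-almost everywhere on $\Gamma\cap D_0$.

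For $z$ as in the statement and $\rho\le1/(2N)$, the set $\Gamma\cap D_0\cap\mathbb B(z,\rho)$ has length at least $\rho$. We combine this fact with (5) and Markov's inequality to exclude three events.

*First event: $d_\vartheta(z,r)\ge2$ for some such $z$.* Then $\Gamma\cap D_0$ has length at least $r$ in $\{d_\vartheta(\cdot,2r)\ge2\}$. By Proposition 4.1, the probability is at most
$$4e^2Q\Lambda r/\vartheta^4=4e^2Q\Lambda/N.$$

*Second event: $d_\theta(z,r_0)=0$ and $\operatorname{sur}A_0<2N^{-2}$ for some such $z$ and $A_0$.* Take the largest $\rho=2^ir_0\le1/(2N)$ with $d_\theta(z,\rho)=0$. By Lemma 4.1, $\operatorname{sur}\nabla\tilde H\le3N^{-2}$ on $\mathbb B(z,\rho)$.

Let $Z_\rho:=\{d_\theta(\cdot,3\rho)\ge1\}$ if $\rho\le1/(4N)$, and $Z_\rho:=D_0$ otherwise. In both cases $\mathbb B(z,\rho)\cap D_0\subset Z_\rho$ and $\mu(Z_\rho)\le3Q\rho\mu(D_0)/\theta$. By part 2 of Lemma 4.3, the probability for one value of $\rho$ is at most
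$$e^2(3\kappa N^{-2})^3\,3Q\Lambda/\theta=81e^2\kappa^3Q\Lambda/N^2.$$
There are at most $62\log_2N\le N$ values of $\rho$.

*Third event.* For each $w$ in $Z:=\{d_\theta(\cdot,2r_0)\ge1\}$, choose $p,p'\in\partial u(\mathbb B(w,2r_0))$ with $\|p-p'\|>\theta$, and let $V_w:=(p-p')^\perp$. The same pair serves for all nearby points, so the choice can be made Borel. It does not depend on $y$ or $Y$. The third event is that

$$\{w\in\Gamma\cap D_0\cap Z:\ \operatorname{sur}(\nabla\tilde H(w)|_{V_w})\le3\varepsilon\}$$

has length at least $r_0$. By part 3 of Lemma 4.3 and Proposition 4.1, its probability is at most
$$6e^2\kappa^2Q\Lambda\varepsilon/\theta=6e^2\kappa^2Q\Lambda/N.$$

Since $\kappa\le q^4$ and $N\ge q^{30}Q\Lambda/\delta$, the three probabilities add up to at most $\delta$.

Suppose that none of the events occurs, and fix any $z$ and $A_0$. If $d_\theta(z,r_0)=0$, then (a) holds by Lemma 4.1. Otherwise $U\subset Z$. Find a hyperplane $V$ which is $\vartheta$-flat on $\mathbb B(z,r)$. As $r_0\le\vartheta r/8$, Lemma 4.1 gives $\|(A-A_0)|_V\|\le3\vartheta$ on $U$. For each $w\in U$, the sine of the angle between $V$ and $V_w$ is at most $\vartheta/\theta=N^{-8}$.

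If $\operatorname{sur}(A_0|_V)<2\varepsilon$, we would get
$$\operatorname{sur}(\nabla\tilde H(w)|_{V_w})\le2\varepsilon+3\vartheta+4N^{-8}\le3\varepsilon$$
at each point $w\in U$ of differentiability, and the third event would occur. So (b) holds. ∎

## 5 Point-wise semismooth\* path-following method

In this section, we return to a general locally Lipschitz mapping $H$ and to full Newton steps. The key observation is that an iterate overshoots a corner by at most about $h$. Projecting it onto the outgoing tangent line and advancing by $h$ therefore lands on the outgoing branch, however sharp the corner is.

**Theorem 5.1.** Suppose that each point of $\Gamma:=H^{-1}(y)$ is simple; for admissible $H$ this holds for almost every $y$. Then, for any selection of the matrices:

1. For each arc $c:[0,S]\to\Gamma$ and each sufficiently small $h$, Algorithm 1.1 with $\tau=1$ and $z_0=c(0)$ is well defined for $kh\le S$ and satisfies $\operatorname{dist}(z_k,\Gamma)\le2h$. Moreover, $\max_{kh\le S}\|z_k-c(kh)\|\to0$ as $h\downarrow0$.
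2. Let $x:[0,T]\to\mathbb R^n$ be continuous with $H(x(t),t)=y$, and let $B$ be nonsingular for each $(B\mid b)\in\partial_BH(x(t),t)$ and each $t$. Then the method (1) with $x_0=x(0)$ satisfies $\max_{t_k\le T}\|x_k-x(t_k)\|=\mathcal O(h)$.

**Proof.** We begin with part 1. Continue $c$ to $[0,S']$ with $S'>S$. By compactness, $\|A\|$ and $\|A^+\|$ are bounded near the arc. The constants in $\mathcal O(\theta)$ and $\mathcal O(\theta h)$ below depend only on these bounds. Fix any small $\theta>0$.

*A partition.* At each point $c(\bar s)$ the curve is transversal to $\nu^\perp$. By condition 2 of Definition 3.1, there is $\beta>0$ such that for $s$ close to $\bar s$ with $\pm(s-\bar s)>0$, all matrices in $\partial_BH(\mathbb B(c(s),\beta|s-\bar s|))$ are within $\theta$ of $A_\pm$.

By compactness, there are finitely many nodes, including $0$ and $S'$, and $\beta>0$ with the following property. Each interval between consecutive nodes has a matrix $\bar A\in\partial_BH(c([0,S']))$ such that for each $s$ in it

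$$\|A-\bar A\|\le\theta\quad\text{for each }A\in\partial_BH\big(\mathbb B(c(s),\beta\operatorname{dist}(s,\text{nodes}))\big).\tag{9}$$

In particular, $\dot c=\xi(\bar A)+\mathcal O(\theta)$ almost everywhere on the interval. Fix an integer $R\ge4+1/\beta$ so large that, at each node, the closed unit ball around $-\alpha\xi(A_-)$ lies in $\{\langle\nu,\cdot\rangle<0\}$ for each $\alpha\ge R-2$.

*Steps between nodes.* Let $s$ be at distance at least $Rh$ from the nodes, and let $\|z_k-c(s)\|\le h$. By (9) and $I-\bar A^+\bar A=\bar\xi\bar\xi^T$, where $\bar\xi:=\xi(\bar A)$, we have

$$z_{k+1}=c(s)+\big(\langle\bar\xi,z_k-c(s)\rangle+h\big)\bar\xi+\mathcal O(\theta h).$$

So there is a constant $C$ such that $\|z_{k+1}-c(s^+)\|\le C\theta h$ for $s^+:=s+h+\langle\bar\xi,z_k-c(s)\rangle$. We may assume that $C\theta\le1/2$. Then the error bound $C\theta h$ is preserved, and under it $|s^+-s-h|\le C\theta h$.

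*Steps near a node $\bar s$.* Rescale by $w:=(z-c(\bar s))/h$, and let $\xi_\pm:=\xi(A_\pm)$. As $h\downarrow0$, the curve converges to the rays $-\mathbb R_+\xi_-$ and $\mathbb R_+\xi_+$. Along a subsequence, any fixed number of iterates and selected matrices converge.

The limit matrix $A$ at a limit iterate $w$ equals $A_\pm$ if $\pm\langle\nu,w\rangle>0$, and it belongs to $\partial_BH(c(\bar s))$ if $\langle\nu,w\rangle=0$. In all cases $H'(c(\bar s);w)=Aw$. Hence the limit iteration is

$$w^+=\big(\langle\xi(A),w\rangle+1\big)\,\xi(A).\tag{10}$$

At the node $0$ we start from $w=0$. At a later node we start from the first iterate whose parameter exceeds $\bar s-Rh$. By the choice of $R$, its successor is $\alpha\xi_-$ with $\alpha\in[-R,0]$. Then $\alpha$ grows by one in each step until $\alpha\in[0,1)$. There are two cases.

- If $\alpha>0$, then $\langle\nu,w\rangle>0$, and the next iterate is $(1+\alpha\langle\xi_+,\xi_-\rangle)\xi_+$.
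- If $\alpha=0$, the next two iterates are $\xi(A)$ and $(1+\langle\xi_+,\xi(A)\rangle)\xi_+$.

In both cases the coefficient of $\xi_+$ is positive. In the second case this is because both $\xi_+$ and $\xi(A)$ have a positive $\nu$-component. From then on, (10) moves along the outgoing ray by unit steps.

Thus all limit iterates are within distance $1$ of the rays, and after $2R+6$ steps the iterate is $\alpha\xi_+$ with $\alpha\ge R+1$. The subsequence was arbitrary. So, for small $h$, the true iterates stay within $2h$ of $\Gamma$, and after $2R+6$ steps they are within $C\theta h$ of some $c(s)$ with $s\ge\bar s+Rh$ and $s-\bar s=\mathcal O(h)$.

Combining both kinds of steps, we get $\|z_k-c(kh)\|\le C\theta S+C_\theta h$ for $kh\le S$, with $C_\theta$ independent of $h$. For small $\theta$ and $h$ the node $S'$ is not reached. Since $\theta$ was arbitrary, part 1 follows.

In part 2, the graph of $x(\cdot)$ is an arc, possibly reversed. Its tangents have the time component bounded away from zero, so $x(\cdot)$ is Lipschitz continuous. Use the same partition, with $R$ enlarged as needed. Away from the nodes, (9) gives
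$$\|x_{k+1}-x(t_{k+1})\|\le C\theta\|x_k-x(t_{k+1})\|,$$
so the error bound $h$ is preserved when $\theta$ is small.

Near a node, the limit iteration sends $w$ to the point of $\ker A$ on the next time level, where $A$ is the limit matrix at $w+e_m$. Hence the error remains $\mathcal O(h)$ for a bounded number of steps. Once the rescaled time is large, each such point is at distance greater than $1$ from $\nu^\perp$. So the next iterate lies on $\ker A_-$ or $\ker A_+$. At positive times, both lines lie on the side of $\nu^\perp$ which the path enters. All later limit iterates therefore lie on the forward tangent ray of the path, and the error bound $h$ is restored. ∎

Example 1.1 shows that the exceptional set of values $y$ in part 2 cannot be removed.

## 6 Uniform semismooth\* path-following method

Theorem 5.1 does not say how small $h$ has to be, and many kinks may lie within one step. With damping, the iterates cross such a cluster in one direction only. The linearization errors then telescope.

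**Theorem 6.1.** Consider the setting of Section 4, a number $\delta\in(0,1)$, and an integer $N$ satisfying (8). Then, with probability at least $1-\delta$, the following holds for each arc $c:[0,S]\to\Gamma\cap D_0$ with diameter at least $1/N$ and each $h\le N^{-80}$.

Algorithm 1.1 for the equation $\tilde H(z)=0$, with $\tau=N^{-6}$, $z_0=c(0)$, and any selection of the matrices, reaches a point within $N^{17}h$ of $c(S)$ in at most $2N^6S/h$ steps. Up to that step,
$$\|\tilde H(z_k)\|\le15h,$$
and $z_k$ is within $15N^5h$ of the component of $\Gamma$ containing the arc.

**Proof.** Suppose that the conclusion of Theorem 4.1 holds. Let $\varepsilon:=N^{-5}$, $y_k:=\tilde H(z_k)$, and $d_k:=z_{k+1}-z_k$. Group the steps into rounds of $N^{11}$ steps, and each round into blocks of $N^6$ steps. We prove by induction that each round starts with

$$\|y_k\|\le10h\quad\text{and}\quad\|z_k-c(s)\|\le15h/\varepsilon\tag{11}$$

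for some $s$. This is true for the first round with $s=0$. Fix any round with $s\le S$, and take $U$ and $A_0$ from Theorem 4.1 for $z:=c(s)$.

In case (a) let $\nu:=\xi(A_0)$ and $V:=\nu^\perp$. In case (b) let $\nu$ be the unit normal to $V$ with $\langle\nu,\xi(A_0)\rangle>0$. In both cases each $A\in\operatorname{conv}\partial_B\tilde H(U)$ satisfies

$$\operatorname{sur}(A|_V)\ge\varepsilon\quad\text{and}\quad\langle\nu,\xi(A)\rangle\ge\varepsilon/3.\tag{12}$$

The first inequality is immediate. For the second, write $\xi(A)=\alpha\nu+v$ with $v\in V$. Then $\varepsilon\|v\|\le\|Av\|\le2|\alpha|$, and $\alpha>0$ by (3) and connectedness.

Suppose that $z_k\in U$ and $\|y_k\|\le15h$. Then $\tau\|y_k\|/\varepsilon\le h/2$, so (3) and (12) give

$$\|d_k\|\le2h\quad\text{and}\quad\langle\nu,d_k\rangle\ge\big(h-\tau\|y_k\|/\varepsilon\big)\langle\nu,\xi(A_k)\rangle\ge\varepsilon h/6.\tag{13}$$

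As long as the residual bound holds, the iterates of the round therefore stay within $3N^{11}h$ of $c(s)$, hence in $U$.

*The residual.* By Lemma 2.1, there are $p_k\in\partial u(z_k)$ such that

$$\|y_{k+1}\|\le(1-\tau)\|y_k\|+e_k,\qquad e_k:=\langle p_{k+1}-p_k,d_k\rangle\ge0.\tag{14}$$

We claim that $\sum e_k\le5h$ over each initial part of a block on which $\|y_k\|\le15h$.

In case (a), we have $\operatorname{sur}A_k\ge N^{-2}$ and $\|A_0\xi(A_k)\|\le4N^{-4}$. So $\|\xi(A_k)-\nu\|\le3N^{-2}$ and $\|d_k-h\nu\|\le4N^{-2}h$. Differences of subgradients on $U$ have norm at most $N^{-4}$, and the terms $\langle p_{k+1}-p_k,h\nu\rangle$ telescope. Hence
$$\sum e_k\le N^{-4}h+N^6\cdot N^{-4}\cdot4N^{-2}h\le5h.$$

In case (b), let $\pi_k:=\langle p_{k+1}-p_k,\nu\rangle$. Flatness of $V$ gives
$$0\le e_k\le\pi_k\langle\nu,d_k\rangle+2N^{-12}h.$$
By (13), this implies $\pi_k\ge-12N^{-7}$, and so $e_k\le2h(\pi_k+12N^{-7})+2N^{-12}h$. The sum of the $\pi_k$ telescopes and is at most $2$. Hence $\sum e_k\le4h+26h/N\le5h$.

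By the claim, (14), and induction on $k$, a block starting with $\|y_k\|\le10h$ has $\|y_k\|\le15h$ throughout. It ends with $\|y_k\|\le10h$, because $(1-\tau)^{1/\tau}\le1/2$.

*The progress.* By (12), $\langle\nu,c(\cdot)\rangle$ grows with speed at least $\varepsilon/3$ while the curve is in $U$. So for each iterate of the round there is $s_k$ with $|s_k-s|\le9N^{16}h<N^{-62}$ and $z_k-c(s_k)\in V$. The mean value theorem and (12) give $\|z_k-c(s_k)\|\le15h/\varepsilon$. Thus (11) holds for the next round.

By (11) and (13), at the end of the round we have
$$s_k-s\ge\langle\nu,z_k-c(s)\rangle\ge N^{11}\varepsilon h/6-15h/\varepsilon\ge N^5h.$$
Hence the parameter reaches or passes $S$ after at most $N^{11}\lceil S/(N^5h)\rceil\le2N^6S/h$ steps. The last iterate is then within $15N^5h+9N^{16}h\le N^{17}h$ of $c(S)$. ∎

By Markov's inequality, $\mathcal H^1(\Gamma\cap D_0)\le N$ with probability at least $1-\delta$. So, with probability at least $1-2\delta$, the step $h=N^{-80}$ traces each arc as in the theorem in at most $2N^{87}$ steps. This proves (2).

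**Remark 6.1.** Regularity is now needed only as one way to bound $\Lambda$. For example, suppose that $\|x-x'\|\le K\|H(x,t)-H(x',t)\|$ and $\sigma\le1/K$. Then $\Gamma$ is the graph of a mapping with Lipschitz constant $4K$, and $\Lambda\le1+4K$. In general $\Lambda$ can be exponential in $n$. This agrees with the exponential lower bound for computing fixed points in [16].

## 7 Application to generalized equations

Consider the parametric generalized equation

$$y\in g(x,t)+G(x),\tag{15}$$

where $g$ is locally Lipschitz and $P:=(I+G)^{-1}$ is single-valued and Lipschitz continuous on $\mathbb R^n$. The latter holds for each maximal monotone $G$. Define the normal mapping

$$H(v,t):=g(P(v),t)+v-P(v).$$

Then $(x,t)$ solves (15) if and only if $x=P(v)$ for some $v$ with $H(v,t)=y$. The mapping $H$ is admissible in each of the following cases.

- Both $g$ and $G$ are definable in the same structure. This covers variational inequalities with semialgebraic data over polyhedra, second-order cones, and the cone of positive semidefinite matrices.
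- Both $g$ and $P$ are locally d.c. Then Theorem 6.1 applies as well, after rescaling. The resolvents of the ideal and practical diodes in [22, Example 7.2] are d.c. with the control function $|P|$.

The second method of [22] assumes that a globally convergent iteration is available. Applied to the homotopy of [9], Algorithm 1.1 converges globally by itself.

**Theorem 7.1.** Consider a mapping $f:\mathbb R^n\to\mathbb R^n$ which is locally d.c., or locally Lipschitz and definable. Suppose that $\langle f(x),x\rangle\ge0$ whenever $\|x\|=R$, for some $R>0$. Let $H(x,t):=x+tf(x)$.

Then for almost every $y\in\mathbb B(0,R)$ and each $\varepsilon>0$ there are $S>0$ and $h_0>0$ with the following property. For each $h\le h_0$, Algorithm 1.1 with $\tau=1$ and $z_0=(y,0)$ produces, within $S/h$ steps, a point $(x_k,t_k)$ such that
$$\|f(x_k)\|\le\varepsilon\quad\text{and}\quad\operatorname{dist}(x_k,f^{-1}(0))\le\varepsilon.$$

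**Proof.** The mapping $H$ is admissible. Fix any $y\in\mathbb B(0,R)$ for which each point of $\Gamma:=H^{-1}(y)$ is simple.

The only point of $\Gamma$ with $t=0$ is $z_0$. There $\partial_BH(z_0)=\{(I\mid f(y))\}$, so the oriented curve crosses from $t<0$ to $t>0$. Follow it from $z_0$. It cannot return to $z_0$, since it would have to arrive from $t<0$. It cannot reach $\|x\|=R$, since this would give
$$R^2\le\langle x+tf(x),x\rangle=\langle y,x\rangle<R^2.$$

Hence it is a half-line in the closed manifold $\Gamma$, and it eventually leaves each compact set. So $t\to\infty$ along it, and $\|f(x)\|\le2R/t\to0$. By compactness, also $\operatorname{dist}(x,f^{-1}(0))\to0$. Choose an initial arc, of length $S$, at whose end both quantities are less than $\varepsilon/2$, and apply Theorem 5.1. ∎

If $G$ is maximal monotone with a bounded domain, then $f(v):=g(P(v))+v-P(v)$ differs from the identity by a bounded mapping. So, in the two cases listed above, Theorem 7.1 applies to $0\in g(x)+G(x)$. Neither monotonicity of $g$ nor regularity of the solution is needed.

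## 8 Conclusion

We showed that one semismooth\* Newton step per grid point follows the solution curve of an admissible equation through kinks and folds for almost every right-hand side. For delta-convex equations, a small random affine perturbation replaces both uniform semismoothness\* and uniform subregularity. The cost is then polynomial in the mean length of the solution set and quasi-polynomial in the dimension.

The exponents in Theorem 6.1 were not optimized and do not give a practical step size. We have not decided whether the exponent $\mathcal O(\log n)$ can be replaced by a constant. Inclusions which have no Lipschitz reformulation as in Section 7 are also left open.
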